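# Fully Polynomial Bicriteria Approximation of Infinite-Horizon Convex Stochastic Dynamic Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic approximation scheme for infinite-horizon convex stochastic dynamic programs whose state consists of a fixed number of scalar resources. Each resource has its own polyhedral constraints and affine dynamics. The resources are coupled by common noise and by arbitrary linear linking constraints. We assume explicit data, bounded states and actions, nonnegative costs, a feasible action in every state, and a known Lipschitz bound on the value function. For a given initial state, the scheme returns a stationary policy of discounted cost at most $(1+\epsilon)\mathrm{OPT}+\delta$. The policy obeys the dynamics and the constraints of each resource exactly. It obeys the linking constraints once their coefficients are changed by a factor of $1+\epsilon$. The running time is polynomial in $1/\epsilon$, $\log(1/\delta)$ and the binary input size, and hence in the *logarithm* of the effective horizon. The tolerance cannot be dropped in general: with two resources and one shared capacity, approximating the optimal value within any constant factor is #P-hard. It can be dropped when violations are repairable at proportionate cost. The scheme extends to average cost when the exogenous Markov chain is irreducible and the Lipschitz bound does not depend on the discount factor.

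**Key words.** dynamic programming, approximation algorithms, infinite horizon, inventory control, convex conjugate

**AMS subject classifications.** 90C39, 90C40, 90C15, 68W25

## 1. Introduction

We study a stochastic dynamic program (DP) that manages $k$ resources over an infinite horizon. The system moves according to $I_{t+1}=f(I_t,x_t,D_t)$ for $t=0,1,2,\dots$, with the following ingredients:

- $I_t\in\mathbb R^k$: the levels of the resources;
- $m_t$: the *mode*, an observed finite Markov chain recording, for example, the season or the demand regime;
- $x_t$: a nonnegative action vector of arbitrary length;
- $D_t$: a discrete random outcome, whose distribution depends on $m_t$ and which determines $m_{t+1}$;
- $\alpha\in(0,1)$: the discount factor.

A policy $\pi$ started from $(m,I)$ costs $z^\pi_m(I)=E\sum_t\alpha^t c_{m_t}\cdot x_t$. Convex piecewise linear costs take this form once epigraph variables are added to the action. The optimal value function $z$ is the unique bounded solution of Bellman's equation [2]:
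$$
z_m(I)=\min_x\big\{c_m\cdot x+\alpha E\,z_{m'}(f(I,x,D))\big\}.
$$

For one resource and a finite horizon $T$, Halman, Nannicini and Orlin [11] give a fully polynomial-time approximation scheme (FPTAS), improving on [7, 8]. At every stage their algorithm replaces the value function by a piecewise linear interpolant whose slopes grow geometrically. This method has two limitations. First, the state must be essentially scalar [11, sect. 5]. Second, each stage adds an error, so the work is polynomial in $T$. For an infinite horizon, $T$ is replaced by the effective horizon $1/(1-\alpha)$, which can be exponential in the input size.

We treat any fixed $k$ in time polynomial in $\log\frac1{1-\alpha}$. Two problems that fit our model are the following.

1. *Multi-item inventory control.* Several items with correlated demands share production capacity or warehouse space. Each item can also be bought or discarded at an emergency price.
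2. *Networks of stores or cash accounts.* A commodity is moved between several locations, each of which faces random deposits and withdrawals and can trade with an outside market.

Our main result is Theorem 3.5. It assumes explicit bounded data, nonnegative costs, a feasible action in every state, and a Lipschitz bound on $z$, which may be exponentially large. For a given initial state, it computes a policy whose cost is at most $1+\epsilon$ times the optimum, plus an additive error that can be made exponentially small. Constraints that link different resources are met up to a relative tolerance $\epsilon$, and all other constraints are met exactly. In the first example, the shared capacities are thus exceeded by a factor of at most $1+\epsilon$. Theorem 4.3 shows that without this tolerance the optimal value is #P-hard to approximate, already for two items.

The algorithm does not iterate Bellman's equation. It looks for a convex function $w$ that satisfies the equation as an inequality, up to an exponentially small residual. We show that such a function can be obtained by averaging the conjugate of $z$ over small rescalings of each coordinate of the slope. The error of this averaging does not accumulate over time. The averaged conjugate is smooth enough to be replaced by a polynomial, whose coefficients we find by solving a system of linear inequalities.

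Section 2 defines the model. Section 3 presents the scheme. Section 4 concerns exact linking constraints, and section 5 treats average cost and integer states. Section 6 lists open questions. The proofs are in Appendix A.

### 1.1. Literature review

The method of $K$-approximation sets was introduced for inventory control in [8] and made into a general framework in [7]. The use of slopes to organize the approximation comes from [11] and is our starting point. Halman and Nannicini extend the method to continuous scalar states with a combined additive and relative error [10], and to vector actions [9]. They also show in [9] that two-dimensional states admit no approximation scheme when costs are given by value oracles. Chen, Dawande and Janakiraman [4] treat fixed dimension under $L^\natural$-convexity, with additive error and pseudopolynomial running time. All of these works have a finite horizon.

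Dual dynamic programming applies to infinite horizons and vector states. Ju and Lan [12] and Leclère [16] bound its iteration count. In fixed dimension their bounds are polynomial in $1/(1-\alpha)$, the Lipschitz constant, the diameter of the state space and the reciprocal of an additive error. These methods need no tolerance on the constraints. Our scheme uses one, and in return depends on the first three quantities only through their logarithms.

Several of our tools have precedents. The block structure is that of weakly coupled DPs [1]. Imposing Bellman inequalities on a linear space of functions is the approximate linear programming approach [5], whose guarantee is relative to the chosen basis. Here we construct a basis, for the conjugate function, that is provably good enough. Conjugate Bellman equations are used in [14, 17]. Smoothing a solution after perturbing the data is the idea behind Krylov's analysis of finite-difference schemes [15], and Lemma 3.1 is a multiplicative counterpart of it on the conjugate side.

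## 2. Preliminaries

### 2.1. Definitions

Products, quotients and powers of vectors are taken componentwise, and a dot denotes the inner product. For a matrix $A$ we write $A=A^+-A^-$, where $A^+$ and $A^-$ are its entrywise positive and negative parts. From now on, the subscript $i$ indexes resources.

**Definition 2.1.** A *$k$-resource convex DP* consists of $\alpha\in(0,1)$, a finite set $\mathcal M$ of modes, and the following explicitly listed rational data for each $m\in\mathcal M$.

1. A state space $\mathcal S_m=\prod_{i=1}^k\mathcal S_{m,i}$, where each factor is a compact interval.
2. For each $i$, a polytope $C_{m,i}$, given by inequalities, of pairs $\xi_i=(I_i,x_i)$ with $I_i\in\mathcal S_{m,i}$ and $x_i$ a nonnegative vector. We write $\xi=(I,x)$ for the concatenation of these pairs.
3. *Linking constraints* $A_mx\le b_m$ and a cost vector $c_m\ge0$.
4. A finite set $\mathcal D_m$ of outcomes. Outcome $d$ has probability $p_d>0$ and leads to mode $m_d$ and state $f_d(\xi)=(f_{d,i}(\xi_i))_{i=1}^k$. Each map $f_{d,i}:C_{m,i}\to\mathcal S_{m_d,i}$ is affine.

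**Definition 2.2.** For $K\ge1$, a pair $\xi=(I,x)$ is *$K$-feasible* in mode $m$ if $\xi_i\in C_{m,i}$ for every $i$ and
$$
(K^{-1}A_m^+-KA_m^-)\,x\le b_m .
$$
We denote the set of these pairs by $\mathcal F_m(K)$. A policy is $K$-feasible if it uses only such pairs. *Feasible* means $1$-feasible.

The sets $\mathcal F_m(K)$ grow with $K$. For a shared capacity, where $A_m\ge0$, the inequality reads $A_mx\le Kb_m$. For a family of functions $w=(w_m)$, define
$$
(\mathcal B_Kw)_m(I)=\min_{x:\,(I,x)\in\mathcal F_m(K)}\Big\{c_m\cdot x+\alpha\sum_{d\in\mathcal D_m}p_d\,w_{m_d}(f_d(I,x))\Big\}.
\tag{2.1}
$$
The optimal value function satisfies $z=\mathcal B_1z$. We impose two conditions.

**Condition 1.** Every state in every mode has a feasible action.

**Condition 2.** The input includes a number $\Lambda$, written in binary, such that $|z_m(I)-z_m(I')|\le\Lambda\|I-I'\|_1$ for all $m$ and all $I,I'\in\mathcal S_m$.

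### 2.2. Scope and limitations of the model

Any polyhedral DP with affine dynamics and nonnegative costs on a $k$-dimensional box can be put in block form. One introduces action variables for the cross terms and defines them by linking equations. The tolerance then applies to these cross terms. When $k=1$, every constraint can be placed in $C_{m,1}$, and no tolerance is needed.

Condition 2 holds if every period begins with the option of moving each $I_i$ anywhere in its interval, at a unit price of at most $\Lambda$ and without using the linking constraints. In this case $\Lambda$ does not depend on $\alpha$.

Our guarantee contains an additive error $\delta$, which enters the running time through $\log(1/\delta)$. It can be absorbed into $\epsilon$ whenever a positive lower bound on the optimum, with polynomially many bits, is known. Some additive error is unavoidable if the answer is written as a fraction. For example, let $I\in[0,R]$ with $R$ an integer, let $x\in[0,1]$ have unit cost, and let the next state be $I+1-x\le R$. For $\alpha=1/2$ we have $z(0)=2^{1-R}$, while the input has $O(\log R)$ bits.

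Finally, functions with few linear pieces cannot certify a bound over a long horizon. Consider the uncontrolled symmetric walk $I\mapsto I\pm1$ on the line, with cost $|I|$ and $\gamma=1-\alpha\le1/2$. Then $|I|/\gamma\le z(I)\le|I|/\gamma+\gamma^{-3/2}$. Suppose that $w$ is convex and piecewise linear, with $\mathcal B_1w\le w$ and $z\le w\le2z$. Its slope must rise by at least $1/\gamma$ over the interval $|I|<4\gamma^{-1/2}$. A jump of size $\Delta$ at a point of this interval gives $w(I)\ge\alpha(w(I)+\Delta/2)$, and so $\Delta\le40\gamma^{-1/2}$. Hence $w$ has at least $\gamma^{-1/2}/40$ breakpoints.

## 3. Logarithmic dependence on the horizon

Fix rationals $\epsilon,\delta\in(0,1]$. Let $U\ge2$ be an integer upper bound on $k$, $\Lambda$, $1/\epsilon$, $1/\delta$, $1/(1-\alpha)$, every $|I_i|$, and every cost $c_m\cdot x$ over $\prod_iC_{m,i}$. Such a bound, with polynomially many bits, can be found by linear programming. We have $0\le z\le U^2$.

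Let $L$ be the least odd integer with $2^L\ge U^{10}$, and set
$$
\tau=2^{-L},\qquad \eta=\frac{\epsilon}{4L},\qquad K=(1-\eta)^{-L},\qquad N=4\lceil84L/\eta\rceil+1 .
\tag{3.1}
$$
These choices give $2^{-L}\le\eta\le1/40$ and $K^2\le(1-\epsilon/2)^{-1}\le1+\epsilon$. Also $N=O(L^2/\epsilon)$.

We write slopes as $y^L$, so that a bounded range of $y$ covers an exponential range of slopes. We use the two sets
$$
\mathcal Y=\{y\in\mathbb R^k:\tfrac14\le|y_i|\le4\ \ \forall i\},\qquad
\mathcal Y_0=\{y\in\mathbb R^k:\tfrac12\le|y_i|\le4\ \ \forall i\}.
$$
Each is a union of $2^k$ boxes.

### 3.1. Averaging each resource with its own weights

An ordinary average of feasible pairs is feasible. The next lemma allows slightly different weights for different resources. The dynamics remain exact, because each coordinate of $f_d$ depends on one block only.

**Lemma 3.1.** *Let $\zeta$ be a random vector in $[1-\eta,1]^k$ with $E\zeta_i^L=\mu$ for every $i$. Let $\xi=(I,x)$ be a random point of $\mathcal F_m(K')$, possibly dependent on $\zeta$. Define $\bar\xi=(\bar I,\bar x)$ by $\bar\xi_i=\mu^{-1}E[\zeta_i^L\xi_i]$. Then $\bar\xi\in\mathcal F_m(KK')$ and $c_m\cdot\bar x\le\mu^{-1}E[c_m\cdot x]$. Moreover, for all $u\in\mathbb R^k$ and $d\in\mathcal D_m$,*
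$$
u^L\cdot\bar I=\mu^{-1}E[(\zeta u)^L\cdot I],\qquad
u^L\cdot f_d(\bar\xi)=\mu^{-1}E[(\zeta u)^L\cdot f_d(\xi)].
$$

### 3.2. A linear system for the conjugate

Let $\mathcal P$ be the space of functions on $\mathcal Y$ whose restriction to each box is a polynomial of degree at most $N$ in each variable. Let $\zeta$ be uniform on $[1-\eta,1]^k$, and let $\mu=E\zeta_1^L$. Given functions $P_m\in\mathcal P$, define
$$
\bar P_m(u)=\mu^{-1}E\,P_m(\zeta u)\quad(u\in\mathcal Y_0),\qquad
w_m(I)=\max_{u\in\mathcal Y_0}\{u^L\cdot I-\bar P_m(u)\}.
\tag{3.2}
$$
The coefficients of $\bar P_m$ are explicit rational multiples of those of $P_m$. Each $w_m$ is convex and continuous.

Let $h$ be the largest power of $2$ not exceeding $\eta/(32N^4)$, and put $Y=\mathcal Y\cap h\mathbb Z^k$. For fixed $k$, this grid has polynomial size.

Let $\mathcal I$ be the set of initial conditions of interest. It is either one pair $(m,I)$ with $I$ rational, or the set of all such pairs. Put $z^{\mathcal I}=\max_{(m,I)\in\mathcal I}z_m(I)$.

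For a number $\beta$, we define a system $\mathrm{LS}(\beta)$. Its unknowns are the coefficients of the $P_m$ and, for each $m\in\mathcal M$ and $y\in Y$, a pair $\xi^{m,y}=(I^{m,y},x^{m,y})$ and numbers $v_d^{m,y}$ for $d\in\mathcal D_m$. Its constraints, imposed for all such $m,y,d$, are:

- **(a)** $\xi^{m,y}\in\mathcal F_m(K)$, with $I^{m,y}_i=\max\mathcal S_{m,i}$ if $y_i\ge3$ and $I_i^{m,y}=\min\mathcal S_{m,i}$ if $y_i\le-3$;
- **(b)** $c_m\cdot x^{m,y}+\alpha\sum_dp_dv_d^{m,y}\le y^L\cdot I^{m,y}-P_m(y)+\tau$;
- **(c)** $v_d^{m,y}\ge u^L\cdot f_d(\xi^{m,y})-P_{m_d}(u)$ for all $u\in\mathcal Y$;
- **(d)** $\beta\ge u^L\cdot I-\bar P_m(u)$ for all $u\in\mathcal Y_0$ and $(m,I)\in\mathcal I$;
- **(e)** $|P_m(y)|\le9^L$.

When $\mathcal I$ is the set of all pairs, it suffices to impose (d) at the vertices of the boxes $\mathcal S_m$. Every constraint is linear in the unknowns. A *near-solution* satisfies (a), (b) and (e), and violates no inequality in (c) or (d) by more than $\tau$.

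**Proposition 3.2.** *Under Conditions 1 and 2, $\mathrm{LS}(\beta)$ has a solution for every $\beta\ge K^2z^{\mathcal I}$.*

**Proposition 3.3.** *Under Condition 1, every near-solution of $\mathrm{LS}(\beta)$ defines through (3.2) a family $w$ such that $w\le\beta+\tau$ on $\mathcal I$ and $\mathcal B_{K^2}w\le w+3U^2\tau$ at every state.*

**Proposition 3.4.** *For fixed $k$, one can in polynomial time either find a near-solution of $\mathrm{LS}(\beta)$ or determine that it has no solution.*

The difficulty in Proposition 3.3 is that (b) holds only on a coarse grid, whereas the residual must be exponentially small everywhere. Interpolation would be far too inaccurate. Instead, for each slope we choose a distribution on nearby grid points whose moments match those of $\zeta$. A polynomial cannot distinguish the two distributions, so Lemma 3.1 transfers the inequality with no interpolation error.

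### 3.3. The algorithm

**Algorithm 1.** Approximation scheme for a $k$-resource convex DP.

1. Set $\beta_-\leftarrow-\tau$ and $\beta_+\leftarrow2U^2$. Store a near-solution of $\mathrm{LS}(\beta_+)$.
2. While $\beta_+-\beta_->\tau$, apply Proposition 3.4 to $\beta=(\beta_-+\beta_+)/2$. If it returns a near-solution, store it and set $\beta_+\leftarrow\beta$. Otherwise set $\beta_-\leftarrow\beta$.
3. Define $w$ by (3.2) from the last stored near-solution.
4. Return $\hat z=\beta_++5U^3\tau$, together with the policy that solves the minimization in $\mathcal B_{K^2}w$ to within $2\tau$.

**Theorem 3.5.** *Fix $k$. Given a $k$-resource convex DP satisfying Conditions 1 and 2, a set $\mathcal I$ as above, and $\epsilon,\delta\in(0,1]$, Algorithm 1 returns a number $\hat z$ and a deterministic, stationary, $(1+\epsilon)$-feasible policy $\pi$ such that*
$$
z_m^\pi(I)\le\hat z\le(1+\epsilon)z^{\mathcal I}+\delta\qquad\text{for all }(m,I)\in\mathcal I .
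$$
*Its running time is polynomial in the binary input size, $1/\epsilon$ and $\log(1/\delta)$. The action of $\pi$ at a rational state is computable in time polynomial in these quantities and in the encoding length of that state.*

## 4. Handling exact linking constraints

The tolerance disappears when a small violation can be corrected at a small relative cost.

**Definition 4.1.** Let $q\ge0$ be an integer. A DP has *elasticity $q$* if the following holds for every mode $m$, every $K'\in[1,2]$ and every $(I,x)\in\mathcal F_m(K')$. There is a feasible pair $(I,x')$ with $c_m\cdot x'\le(K')^q\,c_m\cdot x$ and $f_d(I,x')=f_d(I,x)$ for all $d$.

**Corollary 4.2.** *If the DP in Theorem 3.5 has a given elasticity $q$, the theorem holds with a feasible policy, in time polynomial also in $q$. In particular, for a single initial state,*
$$
z_m(I)\le z^\pi_m(I)\le\hat z\le(1+\epsilon)z_m(I)+\delta .
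$$

For example, suppose that the only link is a joint production cost $\varphi(a\cdot x)$ with $a\ge0$. Let $\varphi$ be nonnegative, nondecreasing, convex and piecewise linear, with $\varphi(\theta s)\le\theta^r\varphi(s)$ for an integer $r$ and all $\theta\ge1$. Model this cost by a variable $t\ge\varphi(a\cdot x)$. A $K'$-feasible pair satisfies
$$
K't\ge\varphi(a\cdot x/K')\ge(K')^{-r}\varphi(a\cdot x).
$$
Raising $t$ therefore repairs the pair, and the elasticity is $r+1$. This covers a shared plant whose overtime rate is at most $r$ times its regular rate. No growth condition is placed on the costs of the individual resources.

Without such a hypothesis, the guarantee on $\hat z$ cannot be achieved with a feasible policy in polynomial time, unless #P-hard problems are solvable in polynomial time.

**Theorem 4.3.** *Consider $2$-resource convex DPs that satisfy Conditions 1 and 2 with $\Lambda=1$, and whose only linking constraint is a shared capacity $x_1+x_2\le W$. Given such a DP, an initial state and an integer $\Gamma\ge2$ in binary, it is #P-hard under Turing reductions to distinguish an optimal value of at most $1$ from one of at least $\Gamma$. This remains true for each fixed $\Gamma$.*

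In the proof, the first item leaves a random amount of capacity to the second. The mean of this amount is hard to compute exactly. Over a long horizon, the second inventory turns an exponentially small shortfall in that mean into a large cost.

## 5. Average cost and integer states

Let $\lambda^*$ be the infimum, over feasible policies and initial states, of $\liminf_{T\to\infty}T^{-1}E\sum_{t<T}c_{m_t}\cdot x_t$.

**Corollary 5.1.** *Fix $k$. Suppose that Condition 1 holds, that the chain of modes is irreducible, and that Condition 2 holds with one given $\Lambda$ for all $\alpha\in(0,1)$. In time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$, one can compute a stationary $(1+\epsilon)$-feasible policy whose limit superior of average expected cost is at most $(1+\epsilon)\lambda^*+\delta$ from every rational initial state.*

We now return to the inventory and cash management problems of [11]. An *integer single-item DP* has, in each mode, an integer state $I$, an integer order $o$ and a resulting level $s=I+o$. Each of these is confined to a given bounded integer interval, and every state has a feasible order. The next state is $s-D$, where the integer demand $D$ has an explicitly listed distribution. It lies in the next state interval for every allowed $s$. The cost is $g^1_m(I)+g^2_m(o)+g^3_m(s)$. These three functions are nonnegative and convex, and are given by oracles whose answers are rationals of polynomial length.

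**Corollary 5.2.** *For a discounted integer single-item DP and a given initial state, one can deterministically compute $\hat z$ with $z_m(I)\le\hat z\le(1+\epsilon)z_m(I)+\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. One also obtains a feasible randomized integer policy of expected cost at most $\hat z$, which uses polynomial memory and polynomial time per period.*

## 6. Final remarks

The scheme is not practical as it stands. The grid $Y$ has $O(L^9/\epsilon^5)^k$ points, and we use the ellipsoid method. An implementation in the spirit of [11] would need a much smaller grid and a different solver. We also leave open whether Condition 2 can be removed, and whether Corollary 5.2 extends to the general integer transition coefficients of [11, Def. 2.2].

## Appendix A. Proofs

We use three standard results.

- *Markov's inequality.* A polynomial $R$ of degree at most $N$ on an interval of length $\ell$ satisfies $\max|R'|\le2N^2\max|R|/\ell$.
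- *Separation and feasibility* [6, sect. 6.4]. Suppose that a polyhedron is defined by rational inequalities of known bounded encoding length and is given by a strong separation oracle. Then one can find a point in it, or prove it empty, in oracle-polynomial time.
- *Real feasibility* [18]. For a fixed number of variables, solvability over the reals of a system of strict and weak polynomial inequalities is decidable in time polynomial in their number, degrees and coefficient lengths.

**Proof of Lemma 3.1.** We have $1/K\le\zeta_i^L\le1$ and $1/K\le\mu\le1$. Thus $\zeta_i^L/\mu$ is a probability density with values in $[1/K,1/\mu]$, and $\bar\xi_i$ is the mean of $\xi_i$ under this density. Convexity gives $\bar\xi_i\in C_{m,i}$. The two identities hold because $I_i$ and $f_{d,i}$ are affine in $\xi_i$.

Put $x^\circ=Ex$. Since $x\ge0$,
$$
x^\circ/K\le\bar x\le x^\circ/\mu\le Kx^\circ .
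$$
As $c_m\ge0$, the cost bound follows. Finally,
$$
(KK')^{-1}A_m^+\bar x-KK'A_m^-\bar x\le(K')^{-1}A_m^+x^\circ-K'A_m^-x^\circ\le b_m .\qquad\square
$$

Propositions 3.2 and 3.3 each need a fact about polynomials. The first is a standard Chebyshev construction. Sharper forms of the second are known [19]. We prove the versions that we use.

**Lemma A.1.** *There is a nonnegative polynomial $\rho$ of degree $N-1$ with $\int_1^{1+\eta}\rho=1$ and $\int_0^{20}\rho\le1+2^{-5L}$.*

*Proof.* Let $n=\lceil84L/\eta\rceil$, let $T_n$ be the Chebyshev polynomial of degree $n$, and put
$$
a(s)=(s-1)(1+\eta-s)/200 .
$$
On $[0,20]\setminus[1,1+\eta]$ we have $-2\le a\le0$, so $|T_n(1+a)|\le1$. On the middle half of $[1,1+\eta]$ we have $\sqrt{2a}\ge\eta/24$, so
$$
T_n(1+a)\ge\tfrac12(1+\sqrt{2a})^n\ge\tfrac12\,2^{n\eta/24}.
$$
Hence $Z=\int_1^{1+\eta}T_n(1+a)^2\ge(\eta/8)2^{7L}$. Take $\rho=T_n(1+a)^2/Z$. Its integral over the rest of $[0,20]$ is at most $(160/\eta)2^{-7L}\le2^{-5L}$. $\square$

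**Lemma A.2.** *Let $X$ be a finite subset of an interval of length $\ell$, and suppose that every point of the interval is within $\ell/(16N^4)$ of $X$. Then some probability distribution on $X$ has the same moments of orders $0,\dots,N$ as the uniform distribution on the interval.*

*Proof.* Rescale the interval to $[0,1]$. By Farkas' lemma, it suffices to show that $\int_0^1R\ge0$ whenever $R$ has degree at most $N$ and is nonnegative on $X$. Normalize so that $\max|R|=1$. Markov's inequality gives $|R'|\le2N^2$, so $R\ge-1/(8N^2)$ throughout $[0,1]$. Consequently $R$ attains the value $1$, and $R\ge1/2$ on an interval of length $1/(4N^2)$. Thus $\int_0^1R\ge1/(8N^2)-1/(8N^2)=0$. $\square$

**Proof of Proposition 3.2.** Let $z_m^*(\sigma)=\max_{I\in\mathcal S_m}\{\sigma\cdot I-z_m(I)\}$ be the conjugate of $z_m$. By Bellman's equation,
$$
z_m^*(\sigma)=\max_{\xi\in\mathcal F_m(1)}\Big\{\sigma\cdot I-c_m\cdot x-\alpha\sum_dp_dz_{m_d}(f_d(\xi))\Big\}.
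\tag{A.1}
$$
The objective is continuous and the feasible set is compact. We can therefore choose a Borel maximizer $\xi_m(\sigma)$, for instance the lexicographically least one.

Let $\kappa_1,\dots,\kappa_k$ be independent, each with density $\rho$ on $[1,1+\eta]$. Then $1/\kappa\in[1-\eta,1]^k$. Put $\nu=E\kappa_1^{-L}\in[1/K,1]$ and
$$
\Phi_m(y)=\nu^{-1}E\,z_m^*\big((y/\kappa)^L\big),\qquad y\in\mathcal Y .
$$

*Step 1: the constraints with $\Phi$ in place of $P$.* Fix $m$ and $y\in Y$, and let $\xi=\xi_m((y/\kappa)^L)$. Apply Lemma 3.1 to $\xi$ and the random vector $1/\kappa$. Set
$$
\xi^{m,y}=\bar\xi\in\mathcal F_m(K),\qquad v_d^{m,y}=\nu^{-1}E\,z_{m_d}(f_d(\xi)).
$$
If $|y_i|\ge3$, then $|y_i/\kappa_i|^L\ge2^L>\Lambda$. Condition 2 then forces the $i$th state coordinate of $\xi$ to be the corresponding endpoint. The same holds for $\bar\xi$, which proves (a).

Equation (A.1) holds with equality at $\xi$. Applying $\nu^{-1}E$ and using Lemma 3.1 gives
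$$
c_m\cdot x^{m,y}+\alpha\sum_dp_dv_d^{m,y}\le y^L\cdot I^{m,y}-\Phi_m(y).
\tag{A.2}
$$
For every $u\in\mathcal Y$, the definition of the conjugate gives
$$
z_{m_d}(f_d(\xi))\ge(u/\kappa)^L\cdot f_d(\xi)-z^*_{m_d}\big((u/\kappa)^L\big).
$$
Applying $\nu^{-1}E$ proves (c) for $\Phi$.

Likewise, $\Phi_m(u)\ge u^L\cdot I-z_m(I)/\nu$ for every $I\in\mathcal S_m$. Averaging as in (3.2) yields
$$
\bar\Phi_m(u)\ge u^L\cdot I-z_m(I)/(\mu\nu)\ge u^L\cdot I-K^2z_m(I).
$$
This proves (d) for $\Phi$.

*Step 2: replacing $\Phi$ by a polynomial.* On the box of $\mathcal Y$ with sign vector $e\in\{\pm1\}^k$, define
$$
Q_m(y)=\nu^{-1}\int_{[1/4,\,5]^k}z_m^*\big((e/t)^L\big)\prod_{i=1}^k|y_i|\,\rho(t_i|y_i|)\,dt .
$$
Since $|y_i|=e_iy_i$ on this box, we have $Q_m\in\mathcal P$.

Substitute $\kappa_i=t_i|y_i|$. The integrand becomes the one that defines $\Phi_m(y)$. The region of integration becomes a box that contains $[1,1+\eta]^k$ and lies in $[0,20]^k$. Throughout this region the slopes have coordinates of absolute value at most $4^L$, so
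$$
\nu^{-1}|z_m^*|\le2(kU4^L+U^2)\le8^L .
$$
Lemma A.1 now gives
$$
|Q_m-\Phi_m|\le8^L\big((1+2^{-5L})^k-1\big)\le2k\,2^{-2L}\le\tau/2 .
$$
Take $P_m=Q_m+\tau/2$, so that $\Phi_m\le P_m\le\Phi_m+\tau$. The first inequality preserves (c) and (d). The second turns (A.2) into (b). Finally, $|P_m|\le8^L+\tau\le9^L$, which is (e). $\square$

**Proof of Proposition 3.3.** The bound $w\le\beta+\tau$ on $\mathcal I$ follows from (d). Fix $m$ and put $\psi=(\mathcal B_{K^2}w)_m$. This function is finite by Condition 1. It is convex and lower semicontinuous, being a partial minimum of a continuous convex function over a polytope.

*Step 1: one good state for each slope.* Fix $y\in\mathcal Y_0$. For each $i$, the set
$$
X_i=\{s\in[1-\eta,1]:sy_i\in h\mathbb Z\}
$$
has spacing $h/|y_i|\le\eta/(16N^4)$. By Lemma A.2, there are independent random variables $\hat\zeta_i\in X_i$ whose moments up to order $N$ equal those of $\zeta_i$. Then $\hat\zeta y\in Y$. Since $N\ge L$, we also have
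$$
E\hat\zeta_i^L=\mu,\qquad \mu^{-1}E\,P_{m'}(\hat\zeta u)=\bar P_{m'}(u)\quad\text{for all }m'\in\mathcal M,\ u\in\mathcal Y_0 .
\tag{A.3}
$$
The distribution of $\hat\zeta$ depends on $y$, but (A.3) holds for every $u$.

Let $\xi=\xi^{m,\hat\zeta y}$ and $v_d=v_d^{m,\hat\zeta y}$. Lemma 3.1, applied with $\hat\zeta$, gives a pair $\bar\xi=(\bar I,\bar x)\in\mathcal F_m(K^2)$. For $u\in\mathcal Y_0$, constraint (c) at the point $\hat\zeta u\in\mathcal Y$ gives
$$
(\hat\zeta u)^L\cdot f_d(\xi)-P_{m_d}(\hat\zeta u)\le v_d+\tau .
$$
Apply $\mu^{-1}E$, use (A.3) and Lemma 3.1, and maximize over $u$. Since $\mu^{-1}\le2$, we obtain
$$
w_{m_d}(f_d(\bar\xi))\le\mu^{-1}Ev_d+2\tau .
$$
Applying $\mu^{-1}E$ to (b) at the grid point $\hat\zeta y$ gives, in the same way,
$$
c_m\cdot\bar x+\alpha\sum_dp_d\,\mu^{-1}Ev_d\le y^L\cdot\bar I-\bar P_m(y)+2\tau .
$$
Together, these inequalities show that
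$$
\psi(\bar I)\le y^L\cdot\bar I-\bar P_m(y)+4\tau .
\tag{A.4}
$$
If $y_i=4$, then $\hat\zeta_iy_i\ge3$, so (a) gives $\bar I_i=\max\mathcal S_{m,i}$. Similarly, $y_i=-4$ gives $\bar I_i=\min\mathcal S_{m,i}$.

*Step 2: all states.* Let $I$ lie in the relative interior of $\mathcal S_m$, and let $\sigma$ be a subgradient of $\psi$ at $I$. Choose $y\in\mathcal Y_0$ so that each $y_i^L$ is a point of $[-4^L,-\tau]\cup[\tau,4^L]$ nearest to $\sigma_i$. Let $\bar I$ be the state given by Step 1. By (A.4) and (3.2),
$$
\psi(I)\le\psi(\bar I)+\sigma\cdot(I-\bar I)\le w_m(I)+\sum_i(y_i^L-\sigma_i)(\bar I_i-I_i)+4\tau .
$$
If $|\sigma_i|>4^L$, the $i$th summand is nonpositive by the endpoint property. Otherwise $|y_i^L-\sigma_i|\le\tau$, and the summand is at most $2U\tau$. Therefore
$$
\psi(I)\le w_m(I)+(2kU+4)\tau\le w_m(I)+3U^2\tau .
$$
Lower semicontinuity of $\psi$ and continuity of $w_m$ extend this bound to all of $\mathcal S_m$. $\square$

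**Proof of Proposition 3.4.** Let $R$ be a univariate polynomial of degree at most $N$ that is bounded in absolute value by $B$ on $[1/4,4]\cap h\mathbb Z$. Markov's inequality gives $\max|R|\le B+hN^2\max|R|$ on $[1/4,4]$, and hence $\max|R|\le2B$. Applying this to one variable at a time shows that (e) implies $|P_m|\le2^k9^L$ on $\mathcal Y$.

Thus, under (a) and (e), every partial derivative in $u$ of the right-hand sides of (c) and (d) has absolute value at most
$$
H=L4^LU+2^{k+1}N^29^L .
$$
Let $\omega$ be the largest power of $2$ not exceeding $\tau/(kH)$. Let $\mathcal Q$ be the polyhedron obtained by imposing (c) and (d) only for $u\in\omega\mathbb Z^k$. It has polynomial dimension, and each of its inequalities has polynomial encoding length. It contains every solution, and each of its points is a near-solution.

Run the algorithm of [6] on $\mathcal Q$, answering each separation query as follows. The use of approximate separation follows [13].

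1. If one of the polynomially many constraints in (a), (b) or (e) is violated, return it.
2. Otherwise, for each family in (c) and (d) and each of the $2^k$ boxes, use [18] to decide whether some real $u$ gives a violation greater than $\tau$. If so, bisect the box repeatedly to find a cell of the $\omega$-grid that contains such a point. The inequality at any corner of this cell is violated, so return it.
3. If no such violation exists, stop and output the query point, which is a near-solution.

Each query takes polynomial time. Every answer given before stopping is a valid answer of a strong separation oracle for $\mathcal Q$. Hence, within polynomial time, we either stop with a near-solution, find a point of $\mathcal Q$, or prove that $\mathcal Q$ is empty. $\square$

**Proof of Theorem 3.5.** Since $K^2z^{\mathcal I}\le2U^2$, Propositions 3.2 and 3.4 show that line 1 succeeds. They also show that $\beta_-<K^2z^{\mathcal I}$ throughout. After $O(L)$ iterations we therefore have $\beta_+\le K^2z^{\mathcal I}+\tau$, and so
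$$
\hat z\le K^2z^{\mathcal I}+6U^3\tau\le(1+\epsilon)z^{\mathcal I}+\delta .
$$

To compute an action at $(m,I)$, consider the following system in $x$ and $(v_d)$:
$$
(I,x)\in\mathcal F_m(K^2),\qquad c_m\cdot x+\alpha\sum_dp_dv_d\le\beta',\qquad
v_d\ge u^L\cdot f_d(I,x)-\bar P_{m_d}(u)\quad(u\in\mathcal Y_0).
$$
It is solvable exactly when $\beta'\ge(\mathcal B_{K^2}w)_m(I)$. The proof of Proposition 3.4 applies to it. Since $|w|\le kU4^L+2^{k+1}9^L$, bisection on $\beta'$ takes polynomially many steps. It yields a rational $K^2$-feasible action whose objective value is within $2\tau$ of the minimum.

Now consider any policy whose actions are $K^2$-feasible and within $4\tau$ of the minimum. By Proposition 3.3, each of its steps satisfies
$$
c_m\cdot x+\alpha\sum_dp_dw_{m_d}(f_d(I,x))\le w_m(I)+4U^2\tau .
\tag{A.5}
$$
Multiply the inequality at time $t$ by $\alpha^t$, take expectations and sum over $t$. Since $w$ is bounded and $1/(1-\alpha)\le U$, this gives $z^\pi\le w+4U^3\tau$. On $\mathcal I$, the right-hand side is at most $\beta_++\tau+4U^3\tau\le\hat z$. The policy is $(1+\epsilon)$-feasible because $K^2\le1+\epsilon$. $\square$

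**Proof of Corollary 4.2.** Run Algorithm 1 with $\epsilon'=\epsilon/(2q+2)$ and $\delta/2$. Replace each action by a cheapest feasible action with the same successors, which is found by linear programming. The trajectory is unchanged, and the cost of each period grows by a factor of at most $(1+\epsilon')^q$. Multiply $\hat z$ by this factor. The claim follows from $(1+\epsilon')^{q+1}\le e^{\epsilon/2}\le1+\epsilon\le2$. $\square$

**Proof of Theorem 4.3.** As in the hardness proof of [8], we use a random subset sum. Let $a_1,\dots,a_n$ be positive integers with sum $W$, and let $S$ be the sum of a uniformly random subset of them. For an integer $0\le\theta\le W$, put $F(\theta)=E\min\{\theta,S\}$. For $\theta\ge1$, the number of subsets with sum at least $\theta$ is $2^n(F(\theta)-F(\theta-1))$. Counting knapsack solutions is #P-hard, and hence so is computing $F$.

Let $\Delta=2^{-n-1}$. The value $F(\theta)$ is an even multiple of $\Delta$. By binary search, it suffices to compare it with a given odd multiple $r\in[0,W]$ of $\Delta$. Set
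$$
R=8(n+1)\Gamma W^7\Delta^{-5},\qquad J=2R/\Delta,\qquad 1-\alpha=\frac1{2J(n+1)} .
$$
These numbers have polynomial length.

*The instance.* The modes $1,\dots,n+1$ are visited cyclically. The system starts in mode $1$ at $(W,R)$. In mode $j$, the first state interval is $[\sum_{l\ge j}a_l,\,W]$ and the second is $[0,R]$.

In mode $j\le n$ there is no decision and no cost. With probability $1/2$, the first level falls by $a_j$.

In mode $n+1$, the first item must be refilled to $W$ by producing $x_1=W-I_1$. The second item faces demand $r$. For it, the controller chooses production $x_2\in[0,\theta]$, an emergency purchase $g\in[0,R+W]$ and a next level $s\in[0,R]$, subject to
$$
s\le I_2+x_2+g-r .
$$
The cost is $g$. The linking constraint is $x_1+x_2\le W$, which is equivalent to $x_2\le I_1$.

Every $s$ can be reached from every state of mode $n+1$, at a least cost of $(s-I_2-\min\{\theta,I_1\}+r)^+$. This is $1$-Lipschitz in each state coordinate, and the other modes only translate the state. Conditions 1 and 2 therefore hold with $\Lambda=1$.

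Let $X_j$ be the value of $\min\{\theta,I_1\}-r$ in mode $n+1$ of the $j$th cycle. These variables are independent and identically distributed, have mean $F(\theta)-r$, and lie in $[-r,W-r]$.

*Case $F(\theta)\le r-\Delta$.* Under any feasible policy, the successive levels of the second item satisfy $s_j\le s_{j-1}+X_j+g_j$, with $s_0=R$. Hence $E\sum_{j\le J}g_j\ge J\Delta-R=R$. During these cycles we have $\alpha^t\ge1/2$, so the optimal value is at least $R/2\ge\Gamma$.

*Case $F(\theta)\ge r+\Delta$.* Produce as much as possible, and let $s_j$ be the point of $[0,R]$ nearest to $s_{j-1}+X_j$. A purchase is needed only when this sum is negative, and it is then at most $W$. Looking back to the last time that the level was $R$, we see that a purchase in cycle $j$ requires $X_{j-l+1}+\dots+X_j<-R$ for some $l\ge1$. By Hoeffding's inequality, this event has probability at most
$$
\sum_{l\ge1}\exp\Big(-\frac{2(R+l\Delta)^2}{lW^2}\Big)\le\frac{W^2}{\Delta^2}\,e^{-R\Delta/W^2}\le\frac{2W^6}{\Delta^4R^2}.
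$$
The last step uses $e^{-a}\le2/a^2$ for $a>0$. The optimal value is therefore at most
$$
\frac{W}{1-\alpha}\cdot\frac{2W^6}{\Delta^4R^2}=\frac{8(n+1)W^7}{\Delta^5R}\le1 .\qquad\square
$$

**Proof of Corollary 5.1.** Let $G$ bound the one-period costs, let $V$ bound the $\ell_1$-diameters of the state spaces, and let $p$ be the least outcome probability. Any mode is reached from any other in expected time at most $|\mathcal M|p^{-|\mathcal M|}$.

Consider the policy that acts feasibly until it reaches a mode in which $z$ attains its overall minimum, and acts optimally afterwards. It shows that, for every $\alpha$,
$$
\max z-\min z\le H_0:=G|\mathcal M|p^{-|\mathcal M|}+\Lambda V .
$$
By Bellman's equation, every feasible action satisfies
$$
c_m\cdot x+\sum_dp_dz_{m_d}(f_d(I,x))-z_m(I)\ge(1-\alpha)\min z .
$$
Summing over time gives $\lambda^*\ge(1-\alpha)\min z$.

Take $1-\alpha=\delta/(2H_0+2)$. Apply Theorem 3.5 with additive error $1$ and with $\mathcal I$ the set of all pairs. Then $0\le z^\pi\le\hat z$ at all rational states, so the actions of $\pi$ satisfy
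$$
c_m\cdot x+\sum_dp_dz^\pi_{m_d}(f_d(I,x))-z^\pi_m(I)\le(1-\alpha)\hat z .
$$
Summing over time bounds the average cost of $\pi$ by
$$
(1-\alpha)\hat z\le(1+\epsilon)\lambda^*+(1-\alpha)(2H_0+1)\le(1+\epsilon)\lambda^*+\delta .\qquad\square
$$

**Proof of Corollary 5.2.** By [11, Thm. 3.2], each oracle cost function can be replaced in polynomial time by an explicit convex piecewise linear function with integer breakpoints. At the integers, the new function lies between the original and $1+\epsilon/3$ times the original. This replacement is made once, and it raises the cost of any policy by at most that factor.

Let $z^{\rm int}$ be the integer value function for the new costs. Dropping integrality, shifting $s$ to make it nonnegative, and adding epigraph variables gives a $1$-resource convex DP without linking constraints. Let $z^{\rm real}$ be its value function, which is convex.

We use rounding with a common threshold, as in [3]. Draw $r$ uniformly from $[0,1)$, once. Along any real trajectory, replace $I$ and $s$ by $\lfloor I+r\rfloor$ and $\lfloor s+r\rfloor$. This commutes with subtracting integer demands. Each of the rounded quantities $I$, $s$ and $s-I$ equals the floor or the ceiling of its real value, and has that value as its mean. Feasibility and the expected cost of every period are therefore preserved.

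It follows that $z^{\rm real}$ is at least the linear interpolant of $z^{\rm int}$. The reverse inequality holds at the integers, and hence everywhere by convexity. The two functions thus coincide. In particular, Condition 2 holds with $\Lambda=G/(1-\alpha)$, where $G$ bounds the one-period costs.

Apply Theorem 3.5 with $\epsilon/3$. Since $(1+\epsilon/3)^2\le1+\epsilon$, the number $\hat z$ has the required accuracy. The integer policy simulates the real policy and rounds its trajectory.

It remains to bound the length of the simulated states. Let $M$ be an integer of polynomial length such that $M\tau$ exceeds the Lipschitz constant in $s$ of the objective in (2.1), with the epigraph variables at their least values. Round each chosen $s$ down to a multiple of $1/M$. By induction the simulated state is such a multiple, and so are all bounds on $s$. The rounded action is therefore feasible. It is within $3\tau$ of the minimum, so (A.5) still holds. All simulated states now have polynomial length, and $r$ can be drawn from $\{0,1/M,\dots,(M-1)/M\}$ without changing the distribution of the rounded trajectory. $\square$
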